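# Online optimization with overlapping production cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The barrier subgradient method can run an uncertain production process almost as well as the best static strategy, provided that each investment is repaid within one period. We remove this assumption. For a feasible set with a ν-self-concordant barrier, we show that a loss δ in the rate of growth is still attainable after $O^*(\nu/\delta^2)$ periods, for cycles of any length, if computations are free. For sets admitting a simple conic projection, we construct a scheme with polynomial-time iterations, which needs $(4\nu)^{O(1/\delta)}$ periods. Under hardness hypotheses for random parity equations, the order $1/\delta$ of this exponent is optimal, already for cycles of length three on cubes and products of simplices. Under one of these hypotheses, polynomial complexity is impossible even for a portfolio of assets maturing in one or two periods.

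**Keywords:** online optimization, barrier subgradient method, relative accuracy, universal portfolios, lower complexity bounds.

## 1 Introduction

**Motivation.** In Section 6 of [16], Nesterov considers a producer who repeatedly invests all available capital according to a decision from a convex set $P$. The returns are arbitrary nonnegative concave functions of this decision. His barrier subgradient method (BSM) approaches the rate of growth of the best static decision, with no probabilistic assumptions. The model has one structural restriction: every period is a *full* production cycle, so all the money comes back before the next decision.

Real processes have different durations, and the decision determines *when* the money returns. If a unit invested at moment $k$ by decision $x$ pays $\psi_{k,j}(x)$ at moment $j>k$, then the free capital evolves as

$$c_0=1,\qquad c_j=\sum_{k<j}\psi_{k,j}(x_k)\,c_k,\quad j\ge1. \tag{1.1}$$

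What remains of the guarantee of [16] for this process? Let us locate the question among the known results. Below, δ is the loss in the logarithmic rate of growth, and $O^*$ hides logarithmic factors.

- *Full cycles, simplex.* This is the portfolio problem of Cover [6, 7]. For $n$ assets, $O^*(n/\delta)$ periods suffice, and there are polynomial-time methods with such a bound [12, 13].
- *Full cycles, general set.* Exponential weights need $O^*(\dim P/\delta)$ periods [11]. BSM needs $O^*(\nu/\delta^2)$ periods in any dimension, where ν is the parameter of a barrier for $P$.
- *Delayed information.* When the payoffs are additive and only the observations are late, the worst-case regret grows with the delay [20].
- *Transaction costs.* Here the periods interact, but one can still divide the capital among all static strategies [4]. The same argument applies to (1.1). Its bound depends on the dimension, and it requires integrating a function which is not log-concave.
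- *Overlapping cycles.* We know of no earlier worst-case analysis of (1.1). This case is the subject of the paper.

We show that overlapping does not change the best possible guarantee at all. It does change the computational cost of this guarantee, from a polynomial in ν and $1/\delta$ to $\nu^{\Theta(1/\delta)}$ on the worst sets. The upper bound is unconditional and independent of the lengths of the cycles. The lower bound relies on hardness hypotheses stated in Section 5.

The closest earlier result concerns prediction. Sharan, Kakade, Liang and Valiant [18] found a similar exponent $1/\delta$ for stochastic sequences with bounded mutual information between the past and the future. Our process is adversarial, and its memory may be unbounded.

**Contents.** Section 2 describes the model. In Section 3 we transfer any guarantee for full cycles to the general case. In Section 4 we construct a polynomial-time scheme, whose loss on a sufficiently long horizon $N$ is $O(\ln(4\nu)/\ln N)$. Section 5 contains the lower bounds. The implementation of the scheme is explained in the Appendix.

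**Notation.** The set $P$ is compact and convex, with nonempty interior in a finite-dimensional space $E$. The standard simplex $\Delta_n\subset R^n$ and products of simplices are considered in their affine hulls. We fix a ν-self-concordant barrier $F$ for $P$, with $\nu\ge1$ and minimizer $\bar x$, and put

$$\|h\|_{\bar x}=\langle\nabla^2F(\bar x)h,h\rangle^{1/2},\qquad \Lambda=4\nu .$$

The dual norm is $\|\cdot\|^*_{\bar x}$. For concave ψ, the symbol $\nabla\psi(x)$ stands for any supergradient. The space of affine functions on $E$ is $V$, and $\mathbf 1\in V$ is the constant one.

## 2 Processes with overlapping cycles

A *model* is a family of concave functions $\psi_{k,j}:P\to[0,\infty)$, $0\le k<j$. It has *cycles of length at most $D$* if $\psi_{k,j}\equiv0$ for $j-k>D$. Full cycles correspond to $D=1$.

At moment $j$ we observe $\psi_{k,j}(x_k)$ and $\nabla\psi_{k,j}(x_k)$ for $k<j$, and then choose $x_j\in\operatorname{int}P$. A deterministic rule for this choice is called a *strategy*. Thus, nothing is known about a payment before it arrives. The observations define the affine functions

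$$\ell_{k,j}(x)=\psi_{k,j}(x_k)+\langle\nabla\psi_{k,j}(x_k),x-x_k\rangle ,$$

which satisfy

$$\ell_{k,j}(x_k)=\psi_{k,j}(x_k),\qquad \ell_{k,j}(x)\ge\psi_{k,j}(x)\ge0,\quad x\in P. \tag{2.1}$$

Let $c_j(u)$ be the solution of (1.1) with all $x_k=u$, and let $c_N^*=\sup_{u\in P}c_N(u)$.

**Definition 1** *A strategy has loss δ on horizon $N$ for a class of models if $c_N\ge e^{-\delta N}c_N^*$ for every model in this class.*

For $D=1$, the function $\ln c_N(u)$ is concave. For $D=2$, it need not be. Indeed, let $P=[0,1]$. By running one half of the capital through the odd moments and the other half through the even ones, we can obtain $c_{2m+2}(u)=\frac12[u^m+(1-u)^m]$.

Let us endow $V$ with the scalar product

$$(\ell,\ell')=\tfrac1\nu\,\ell(\bar x)\ell'(\bar x)+\langle\nabla\ell,[\nabla^2F(\bar x)]^{-1}\nabla\ell'\rangle$$

and the corresponding norm $\|\cdot\|$. For $u\in P$, define $\hat u\in V$ by the identity $(\hat u,\ell)=\ell(u)$, $\ell\in V$.

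**Lemma 1** *Let $u\in P$. Let a concave function ψ and an affine function $\ell$ be nonnegative on $P$. Then $\|\hat u\|^2\le10\nu^2$, and*

$$\psi(u)\le\Lambda\psi(\bar x),\qquad \|\ell\|\le\Lambda\ell(\bar x),\qquad \|\ell-\ell(u)\mathbf 1\|\le\Lambda\ell(\bar x). \tag{2.2}$$

**Proof:**
The set $P$ contains the unit ball of $\|\cdot\|_{\bar x}$ centered at $\bar x$, and $\|u-\bar x\|_{\bar x}\le\nu+2\sqrt\nu\le3\nu$ (Theorem 4.2.6 in [15]). The first fact gives $\|\nabla\psi(\bar x)\|^*_{\bar x}\le\psi(\bar x)$, as in Lemma 4 of [16]. The same holds for $\ell$. Therefore

$$\psi(u)\le(1+3\nu)\psi(\bar x),\qquad\|\ell\|^2\le2\ell(\bar x)^2,\qquad\|\ell-\ell(u)\mathbf 1\|^2\le(9\nu+1)\ell(\bar x)^2 .$$

Finally, $\|\hat u\|^2=\nu+\|u-\bar x\|_{\bar x}^2\le10\nu^2$. □

## 3 Splitting scheme

A particular unit of money never sees overlapping cycles, since it is reinvested only after it has come back. We can therefore let every unit follow its own copy of a strategy for full cycles. This is related to the expansion of wealth over sequences of assets in [7].

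Let σ be a strategy for full cycles. Write $\sigma(\ell_1,\dots,\ell_m)$ for its decision after observing the affine returns $\ell_1,\dots,\ell_m$. Let $\Pi_j$ be the set of chains $\pi=(0=k_0<k_1<\dots<k_m=j)$. Define

$$x_\pi=\sigma(\ell_{k_0,k_1},\dots,\ell_{k_{m-1},k_m}),\qquad w_\pi=\prod_{i=1}^m\ell_{k_{i-1},k_i}\big(x_{(k_0,\dots,k_{i-1})}\big).$$

The *splitting scheme* chooses

$$x_j=\sum_{\pi\in\Pi_j}w_\pi x_\pi\Big/\sum_{\pi\in\Pi_j}w_\pi , \tag{3.1}$$

with $x_j=\bar x$ if the denominator vanishes.

**Theorem 1** *Let σ have loss δ on horizon $N$ for affine models with full cycles. Then (3.1) has loss δ on horizon $N$ for all models.*

**Proof:**
We claim that $c_j=\sum_{\pi\in\Pi_j}w_\pi$. This is true for $j=0$. For $j\ge1$, group the chains by their last link. Since $\ell_{k,j}$ is affine, induction gives

$$\sum_{\pi\in\Pi_j}w_\pi=\sum_{k<j}\sum_{\pi\in\Pi_k}w_\pi\ell_{k,j}(x_\pi)\overset{(3.1)}{=}\sum_{k<j}c_k\ell_{k,j}(x_k)\overset{(2.1)}{=}c_j .$$

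A chain $\pi\in\Pi_N$ has $m\le N$ links. Append $N-m$ copies of $\mathbf 1$ to its sequence of affine functions. For any $u\in P$, the guarantee of σ and (2.1) yield

$$w_\pi\ge e^{-\delta N}\prod_{i=1}^m\psi_{k_{i-1},k_i}(u).$$

The products on the right sum over $\Pi_N$ to $c_N(u)$. □

Thus, the best attainable loss is the same for all lengths of cycles. Taking BSM for σ and using its guarantee (Theorem 4 in [16]), we get the following bound.

**Corollary 1** *There is a strategy which has, for all models and on every horizon $N\ge1$, the loss*

$$2\left(\sqrt{\tfrac\nu N}+\tfrac\nu N\right)\left(1+\ln\left(2+\tfrac32\sqrt{\nu N}\right)\right).$$

This strategy runs exponentially many copies of BSM.

## 4 Polynomial-time scheme

Now we let the money remember only its last few reinvestments. Fix an integer $L\ge2$. The capital is divided into *active* accounts $a_j^{(m)}$ and *passive* accounts $b_j^{(m)}$, where $m=0,\dots,L-1$ is the age. Each reinvestment increases the age by one. Active accounts use their own decisions $x_j^{(m)}$, and passive ones use $\bar x$. At age $L$, the two accounts are pooled, divided equally, and restarted at age zero.

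We also keep a polynomial $p_j^{(m)}(u)$. It is the amount that the active account would hold if it had used the decision $u$ since the restart. Polynomials are represented by tensors. For $p\in V^{\otimes m}$, put $p(u)=(p,\hat u^{\otimes m})$, where $V^{\otimes0}=R$. Extend this notation linearly to the orthogonal sum

$$\mathcal T=V\oplus V^{\otimes2}\oplus\dots\oplus V^{\otimes L}.$$

Since $\sum_{m=1}^L(10\nu^2)^m\le\Lambda^{2L}$, Lemma 1 implies

$$S(u)\le\Lambda^L\|S\|,\qquad S\in\mathcal T,\ u\in P. \tag{4.1}$$

Our auxiliary operation is the projection in $V$ onto the closed convex cone $\mathcal C=\{t\hat u:\ t\ge0,\ u\in P\}$. The projection $\bar z$ of a point $z$ satisfies

$$(\bar z,\bar z-z)=0,\qquad(\bar z-z)(u)\ge0,\quad u\in P. \tag{4.2}$$

Payments from very long cycles are treated as fresh capital. Namely, let

$$H=\lceil L^2\ln\Lambda\rceil,\qquad I_j=\{k\ge0:\ j-H\le k<j\},$$

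$$r_0=1,\qquad r_j=\sum_{k<j-H}\psi_{k,j}(x_k)c_k,\quad j\ge1 .$$

---

**Scheme (4.3)**

**Initialization:** Set $S_{-1}=0\in\mathcal T$.

**Iteration** ($j\ge0$):

**1.** For $m=0,\dots,L-1$, compute

$$
\begin{aligned}
a_j^{(m+1)}&=\tfrac{r_j}{2L}+\sum_{k\in I_j}a_k^{(m)}\ell_{k,j}(x_k^{(m)}),\\
p_j^{(m+1)}&=\tfrac{r_j}{2L}\mathbf 1^{\otimes(m+1)}+\sum_{k\in I_j}p_k^{(m)}\otimes\ell_{k,j},\qquad b_j^{(m+1)}=p_j^{(m+1)}(\bar x),\\
d_j^{(m+1)}&=\sum_{k\in I_j}\Big[p_k^{(m)}\otimes\big(\ell_{k,j}-\ell_{k,j}(x_k^{(m)})\mathbf 1\big)+\ell_{k,j}(x_k^{(m)})\,d_k^{(m)}\Big]\in\mathcal T .
\end{aligned}
$$

**2.** Set $a_j^{(0)}=b_j^{(0)}=p_j^{(0)}=\frac12\big(a_j^{(L)}+b_j^{(L)}\big)$ and $d_j^{(0)}=0$. Set $h_j=d_j^{(L)}/a_j^{(0)}$.

**3.** For $m=0,\dots,L-1$, define $z_m\in V$ by

$$(z_m,\ell)=\big(S_{j-1}+h_j,\ p_j^{(m)}\otimes\ell\big)\big/\|p_j^{(m)}\|^2,\qquad\ell\in V.$$

Write its projection onto $\mathcal C$ as $\bar z_m=t_m\hat x_j^{(m)}$, with $x_j^{(m)}\in P$. Set

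$$g_j=\sum_{m<L}p_j^{(m)}\otimes(\bar z_m-z_m),\qquad S_j=S_{j-1}+h_j+g_j .$$

**4.** Choose $x_j=\frac1{c_j}\sum\limits_{m<L}\big(a_j^{(m)}x_j^{(m)}+b_j^{(m)}\bar x\big)$.

---

If the corresponding denominator vanishes, we take $h_j=0$, $z_m=0$, or $x_j=\bar x$. If $t_m=0$, we take $x_j^{(m)}=\bar x$.

Step 3 is a form of Blackwell's approachability rule [2], in the conic version of [10], applied to weighted regrets as in [5]. It enforces feasibility only in the directions needed for the current decision. A similar device is used in [9].

**Lemma 2** *For $j\ge0$, $0\le m\le L$ and $u\in P$, we have*

$$0\le a_j^{(m)},\ p_j^{(m)}(u),\ \|p_j^{(m)}\|\ \le\ \Lambda^mb_j^{(m)},\qquad d_j^{(m)}(u)=p_j^{(m)}(u)-a_j^{(m)} . \tag{4.4}$$

*Moreover, $c_j=\sum_{m<L}\big(a_j^{(m)}+b_j^{(m)}\big)$ and $x_j\in\operatorname{int}P$.*

**Proof:**
We use induction on $j$. Note that

$$b_j^{(m+1)}=\tfrac{r_j}{2L}+\sum_{k\in I_j}b_k^{(m)}\ell_{k,j}(\bar x). \tag{4.5}$$

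For positive ages, the inequalities in (4.4) follow by comparing Step 1 with (4.5), using (2.2) and $\|\mathbf 1\|\le1$. The identity follows from

$$d_j^{(m+1)}(u)=\sum_{k\in I_j}\big[p_k^{(m)}(u)\ell_{k,j}(u)-a_k^{(m)}\ell_{k,j}(x_k^{(m)})\big].$$

For age zero, (4.4) holds by Step 2. Further, Step 4 at the earlier moments gives

$$\sum_{m=1}^L\big(a_j^{(m)}+b_j^{(m)}\big)=r_j+\sum_{k\in I_j}c_k\ell_{k,j}(x_k)=c_j ,$$

and Step 2 preserves this total. If $c_j>0$, then (4.4) shows that $b_j^{(m)}>0$ for some $m<L$. Hence $x_j$ is an interior point. □

The value $h_j(u)$ is the relative advantage of $u$ for the money restarted at moment $j$. On average, it is small.

**Lemma 3** *For any $u\in P$ and $N\ge1$, we have $\sum_{j=1}^Nh_j(u)\le\Lambda^{4L}\sqrt N$.*

**Proof:**
Let $\mathcal N_k\subset\mathcal T$ be the span of all tensors $p_k^{(m)}\otimes\ell$ with $m<L$ and $\ell(x_k^{(m)})=0$. Tensors of different orders are orthogonal. Therefore, Step 3 ensures

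$$\big(S_j,\ p_j^{(m)}\otimes\ell\big)=\|p_j^{(m)}\|^2(\bar z_m,\ell)=\|p_j^{(m)}\|^2\,t_m\,\ell(x_j^{(m)}).$$

Together with (4.2), this gives

$$S_j\perp\mathcal N_j,\qquad S_j\perp g_j,\qquad g_j(u)\ge0 . \tag{4.6}$$

We claim that $d_j^{(m)}$ is a sum of elements of the spaces $\mathcal N_k$, $j-mH\le k<j$, whose norms add up to at most $m\Lambda^mb_j^{(m)}$. This is trivial for $m=0$. In the formula for $d_j^{(m+1)}$, the first term in the brackets belongs to $\mathcal N_k$, and the second is covered by induction on $m$. By (2.2), (4.4) and (4.5), the total norm is at most

$$\sum_{k\in I_j}(1+m)\,\Lambda^mb_k^{(m)}\cdot\Lambda\ell_{k,j}(\bar x)\le(m+1)\Lambda^{m+1}b_j^{(m+1)} .$$

The claim is proved.

Put $W=LH$ and $M=2L\Lambda^L$. Since $a_j^{(0)}\ge\frac12b_j^{(L)}$, we can write

$$h_j=\sum_{j-W\le k<j}h_{k,j},\qquad h_{k,j}\in\mathcal N_k,\qquad\sum_k\|h_{k,j}\|\le M .$$

Here and below, negative indices are omitted. Consequently,

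$$(S_{j-1},h_j)\overset{(4.6)}{=}\sum_k(S_{j-1}-S_k,h_{k,j})\le M\sum_{j-W<i<j}\big(M+\|g_i\|\big).$$

On the other hand, (4.6) gives $\|S_j\|^2+\|g_j\|^2=\|S_{j-1}+h_j\|^2$. Sum these identities over $j=1,\dots,N$, noting that $S_0=g_0=0$. Each index $i$ occurs in at most $W-1$ of the above sums. Hence,

$$\|S_N\|^2\le\sum_{i=1}^N\Big[M^2+2(W-1)M\big(M+\|g_i\|\big)-\|g_i\|^2\Big]\le NM^2W^2 ,$$

where the last step maximizes each bracket in $\|g_i\|$. Thus,

$$\sum_{j=1}^Nh_j(u)\overset{(4.6)}{\le}S_N(u)\overset{(4.1)}{\le}2L^2H\Lambda^{2L}\sqrt N .$$

Since $\Lambda\ge4$, we have $H\le\frac12L^2\Lambda$ and $L^4\le16^{L-1}\le\Lambda^{2L-2}$. So $2L^2H\le\Lambda^{2L}$. □

It remains to pass from short histories to the whole process. Long cycles allow the money to skip any given set of moments. However, only one of the $L$ ages is restarted at each moment, and the geometric mean of the accounts takes advantage of this.

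**Lemma 4** *Let $u\in P$ and $\omega_j=3+h_j(u)$. Then $\omega_j\ge1$, and*

$$c_N(u)\le\Lambda^{L-1}\,\Gamma_N\,c_N,\qquad\text{where }\ \Gamma_j=\prod_{i=1}^j(e\,\omega_i)^{1/L}. \tag{4.7}$$

**Proof:**
By (4.4), we have $p_j^{(L)}(u)=a_j^{(L)}+a_j^{(0)}h_j(u)$. Since $0\le a_j^{(L)}\le2a_j^{(0)}$, it follows that $h_j(u)\ge-2$ and $p_j^{(L)}(u)\le\omega_jp_j^{(0)}$. Both conclusions also hold when $a_j^{(0)}=0$.

Define $\mu_j=2L\prod_{m=0}^{L-1}p_j^{(m)}(u)^{1/L}$. The geometric mean is superadditive on $R_+^L$. Therefore, by Step 1,

$$\omega_j^{1/L}\mu_j\ \ge\ 2L\prod_{m=1}^{L}p_j^{(m)}(u)^{1/L}\ \ge\ r_j+\sum_{k\in I_j}\ell_{k,j}(u)\,\mu_k . \tag{4.8}$$

Let $B_k=\sum_{m<L}b_k^{(m)}\le c_k$. From (4.4), the inequality of the means, and $L\ge2$, we obtain

$$\mu_k\le2\Lambda^{(L-1)/2}B_k\le\Lambda^{L-1}B_k . \tag{4.9}$$

Since $\psi_{k,j}$ is concave and nonnegative, Step 4 implies $\psi_{k,j}(\bar x)B_k\le\psi_{k,j}(x_k)c_k$. In view of (2.2) and (4.9),

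$$\psi_{k,j}(u)\,\mu_k\le\Lambda^L\,\psi_{k,j}(x_k)\,c_k . \tag{4.10}$$

Let us prove by induction that $c_j(u)\le\Gamma_j\mu_j$. For $j=0$, both sides equal one. The sequence $\Gamma_j$ increases, and for $k<j-H$ we have $\Gamma_{j-1}\ge e^{H/L}\Gamma_k\ge\Lambda^L\Gamma_k$. Apply (4.10) to these indices $k$, and (2.1) to $k\in I_j$:

$$c_j(u)\le\sum_{k<j}\psi_{k,j}(u)\Gamma_k\mu_k\le\Gamma_{j-1}\Big[r_j+\sum_{k\in I_j}\ell_{k,j}(u)\mu_k\Big]\overset{(4.8)}{\le}\Gamma_j\mu_j .$$

Now (4.7) follows from (4.9) with $k=N$. □

**Theorem 2** *For all models, scheme (4.3) has loss $3/L$ on every horizon $N\ge(4\nu)^{8L}$. Iteration $j$ needs $L$ projections onto $\mathcal C$ and a number of arithmetic operations polynomial in $\dim E$, $L$ and $j$.*

**Proof:**
By Lemma 3, the average of $\omega_1,\dots,\omega_N$ is at most 4. Hence $\ln\Gamma_N\le\frac NL(1+\ln4)$. Also, $(L-1)\ln\Lambda\le\frac N{2L}$. Since $\frac32+\ln4<3$, the first statement follows from (4.7). The second one is proved in the Appendix. □

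In particular, for $N\ge(4\nu)^{16}$, the choice $L=\lfloor\ln N/(8\ln(4\nu))\rfloor$ gives the loss

$$\delta\le\frac{36\ln(4\nu)}{\ln N}. \tag{4.11}$$

This bound depends neither on the dimension nor on the lengths of the cycles.

## 5 Lower complexity bounds

The rate (4.11) is much slower than that of Corollary 1. We show that improving it efficiently would solve parity problems which are believed to be hard. The idea of hiding a noisy parity in a two-state process comes from the theory of probabilistic automata [14]. It is also behind the lower bound in [18].

### 5.1 Cycles of length three

A *sample of order $K$* consists of affine functions $\alpha_1,\dots,\alpha_K:P\to[0,1]$ and a label $y=\pm1$. A point $u\in P$ *explains* the sample if all $\alpha_t(u)$ belong to $\{0,1\}$ and $y=(-1)^{\alpha_1(u)+\dots+\alpha_K(u)}$.

**Theorem 3** *Let $N\ge72(K+1)$ and $T=\lfloor N/(3K+3)\rfloor$. Suppose that a strategy has loss $\frac1{48(K+1)}$ on horizon $N$ for affine models with cycles of length at most three. Then one run of this strategy provides a test for lists of $T$ samples of order $K$, with the following properties.*

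1. *If some $u\in P$ explains at least $\frac34T$ samples, the test accepts.*
2. *If the labels are independent uniform signs, independent of the functions, the test accepts with probability at most $\frac14$.*

**Proof:**
We build a model from rounds of three moments $k,k+1,k+2$. All functions not mentioned below are zero. At the start of a round, the state is a pair $(A,B)$, where $A=c_k$ and $B$ is the amount due at moment $k+1$. Nothing else is outstanding. The initial state is $(1,0)$.

A *switching round* for a function α is defined by

$$\psi_{k,k+2}=\psi_{k+1,k+3}=\alpha,\qquad\psi_{k,k+3}=\psi_{k+1,k+4}=1-\alpha,\qquad\psi_{k+2,k+4}=1 .$$

It leads to the state

$$A'=(1-\alpha(x_k))A+\alpha(x_{k+1})B,\qquad B'=\alpha(x_k)A+(1-\alpha(x_{k+1}))B .$$

The sum $A+B$ is preserved by any decisions. A static decision $u$ keeps the pair unchanged if $\alpha(u)=0$, and exchanges its entries if $\alpha(u)=1$.

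A *settlement round* for a label $y$ is defined by $\psi_{k,k+3}=1+\frac y2$ and $\psi_{k+1,k+3}=1-\frac y2$. It leads to

$$A'=A+B+\tfrac y2(A-B),\qquad B'=0 . \tag{5.1}$$

For each sample, we perform $K$ switching rounds and one settlement round. In the remaining periods up to $N$, we put $\psi_{k,k+1}=1$. The test accepts if $c_N\ge4$.

A static decision $u$ multiplies the capital by $\frac32$ on every sample that it explains, and by at least $\frac12$ on the others. So, in the first case,

$$\ln c_N^*\ge T\left(\tfrac34\ln\tfrac32-\tfrac14\ln2\right)\ge\tfrac T8 .$$

Since $N<3(K+1)(T+1)$ and $T\ge24$, we get $\ln c_N\ge\frac T8-\frac{T+1}{16}\ge\frac{23}{16}>\ln4$.

In the second case, the label in (5.1) is independent of $(A,B)$. Hence the expectation of $c_N$ equals one, and Markov's inequality completes the proof. □

### 5.2 Products of simplices and cubes

Consider the following *sparse parity problem*. We can draw independent pairs $(\xi,y)$, with ξ uniform in $\{0,1\}^n$. We must distinguish two cases, with error probability at most $\frac14$:

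- for an unknown set $J$ of $K$ indices, $y=(-1)^{\sum_{i\in J}\xi^{(i)}}$, with the sign reversed independently with probability $\frac1{16}$;
- $y$ is a uniform sign, independent of ξ.

**Hypothesis A.** *There is $\gamma>0$ such that, for each sufficiently large fixed $K$, the sparse parity problem cannot be solved in $O(n^{\gamma K})$ operations.*

The known algorithms need time $n^{\Omega(K)}$ (see [19]). For methods based on statistical queries, such a lower bound is proved in [3].

**Hypothesis B.** *There is $\gamma>0$ with the following property, for each sufficiently large fixed $K$ and any $T=T(n)\le n^{\gamma K}$. Consider systems of $T$ linear equations modulo two, each involving $K$ of $n$ variables. No polynomial-time algorithm accepts all systems in which $\frac34T$ equations can be satisfied, while rejecting a uniformly random system with probability at least $\frac34$.*

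The known polynomial-time methods need about $n^{K/2}$ equations [1], and the Lasserre hierarchy fails at smaller exponents [17]. A hypothesis of this type is used in [8]. Both hypotheses are understood in the model of computation in which the strategy is run.

**Corollary 2** *Fix a sufficiently small $\delta>0$, and let $K=\lfloor\frac1{48\delta}\rfloor-1$. Consider strategies having loss δ on a horizon $N=N(n)\ge2/\delta$ for affine models with cycles of length at most three.*

1. *Under Hypothesis A, no such strategy for $P=(\Delta_n)^K$ can be run in a total of $O(n^{\gamma K})$ operations.*
2. *Under Hypothesis B, no such strategy for $P=[0,1]^n$ with $N\le n^{\gamma K}$ can be run in polynomial time.*

**Proof:**
The choice of $K$ ensures the conditions of Theorem 3. Forming the model and computing $c_N$ take $O(N\dim E)$ arithmetic operations, the same order as writing down the decisions.

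For the first statement, let $\alpha_t(x)$ be the scalar product of ξ with the $t$-th block of $x$. The point whose blocks are the unit vectors indexed by $J$ explains all samples with unreversed labels. By Markov's inequality, they form at least three quarters of the list with probability at least $\frac34$.

For the second statement, represent an equation $v^{(i_1)}+\dots+v^{(i_K)}\equiv\beta \pmod 2$ by the functions $\alpha_t(x)=x^{(i_t)}$ and the label $y=(-1)^\beta$. A Boolean point explains exactly the equations that it satisfies. □

These two sets have barriers with $\nu=Kn$ and $\nu=2n$. For both, the projection onto $\mathcal C$ takes polynomial time (see Appendix). So Theorem 2 reaches the loss δ with $\nu^{O(1/\delta)}$ periods and operations. By Corollary 2, both exponents have the right order, under the respective hypotheses.

### 5.3 Portfolio with two maturities

The difficulty appears already for the ordinary simplex and $D=2$. Call a model on $\Delta_n$ a *bond market* if each of the $n$ assets bought at moment $k$ makes a single payment, at moment $k+1$ or $k+2$, and the size of this payment per unit invested is the same for all assets and lies in $[\frac78,\frac98]$. Thus, the assets differ only in maturity.

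**Theorem 4** *Let $\kappa=K!/(2K)^K$ and $\delta=\frac{\kappa^2}{64(K+1)}$. Suppose that a strategy has loss δ on a horizon $N\ge2/\delta$ for bond markets. Then one run of this strategy solves the sparse parity problem of order $K$.*

**Proof:**
We use rounds of two moments $k,k+1$, with the state $(A,B)$ defined as before. A *transfer round* for a vector ξ is

$$\psi_{k,k+1}(x)=\langle\xi,x\rangle,\qquad\psi_{k,k+2}(x)=1-\langle\xi,x\rangle,\qquad\psi_{k+1,k+3}=1 .$$

It preserves $A+B$ and multiplies $A$ by $1-\langle\xi,x_k\rangle$. A settlement round is now $\psi_{k,k+2}=1+\frac\kappa4y$, $\psi_{k+1,k+2}=1$. It leads to the state $(A+B+\frac\kappa4yA,\ 0)$.

Draw $T=\lfloor N/(2K+2)\rfloor\ge47/\kappa^2$ pairs $(\xi,y)$. For each pair, perform $K$ transfer rounds and one settlement round. Fill the remaining periods with $\psi_{k,k+1}=1$. This is a bond market. We declare that a parity is present if $c_N\ge4$. For independent labels, the expectation of $c_N$ equals one, so this happens with probability at most $\frac14$.

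Suppose now that the labels come from a set $J$, and let $u$ be the uniform portfolio on $J$. Put $\zeta_i=(-1)^{\xi^{(i)}}$. One pair multiplies the capital of $u$ by $1+\frac\kappa4yq$, where

$$q=(1-\langle\xi,u\rangle)^K=(2K)^{-K}\Big[\sum_{i\in J}(1+\zeta_i)\Big]^K\in[0,1].$$

Expand this power and multiply it by $\prod_{i\in J}\zeta_i$. Only the $K!$ terms of the expansion containing every $\zeta_i$ contribute to the expectation. Taking the noise into account, the expectation of $yq$ is $\frac78\kappa$.

By Chebyshev's inequality, the average of $yq$ over the $T$ pairs is at least $\frac\kappa2$, except with probability $\frac{64}{9\kappa^2T}<\frac14$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, we then have $\ln c_N^*\ge T\kappa^2/16$. Therefore

$$\ln c_N\ge\tfrac{T\kappa^2}{16}-\tfrac{(T+1)\kappa^2}{32}\ge\tfrac{46}{32}>\ln4 .\qquad\square$$

Note that $\kappa\ge(2e)^{-K}$, so $\ln(1/\delta)=O(K)$. Under Hypothesis A, attaining the loss δ for bond markets, on any horizon $N\ge2/\delta$, requires $n^{\Omega(\ln(1/\delta))}$ operations. This excludes any bound polynomial in $n$ and $1/\delta$.

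### 5.4 Discussion

The assumption of full cycles in [16] is unnecessary for the existence of a good strategy, but under the above hypotheses it is essential for computing one. The obstacle is not the lateness of information. The proofs of Theorems 3 and 4 remain valid if all functions $\psi_{k,j}$, $j>k$, are disclosed *before* the choice of $x_k$. For full cycles, such knowledge would make the problem trivial. With overlapping cycles, one must still guess at which future moments it will be profitable to have free capital.

The horizon required by Theorem 2 is too long for practical use, and its role is to determine the order of complexity. This order is matched on cubes and on products of $\Theta(1/\delta)$ simplices. For a single simplex, and for $D=2$, our bounds leave the exponent between $\ln(1/\delta)$ and $1/\delta$.

## 6 Appendix: Complexity of one iteration

We assume that $\bar x$ and $\nabla^2F(\bar x)$ are given. The tensors in scheme (4.3) need not be formed explicitly.

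Introduce a fictitious moment $-1$, with $p_{-1}^{(m)}=\mathbf 1^{\otimes m}$, $\ell_{-1,-1}=\mathbf 1$, and $\ell_{-1,j}=\frac{r_j}{2L}\mathbf 1$ for $j\ge0$. Let $I'_{-1}=\{-1\}$ and $I'_j=I_j\cup\{-1\}$. Then $p_j^{(m+1)}=\sum_{k\in I'_j}p_k^{(m)}\otimes\ell_{k,j}$ for all $j\ge-1$. Hence

$$\big(p_i^{(m+1)},p_j^{(m+1)}\big)=\sum_{k\in I'_i}\sum_{k'\in I'_j}\big(p_k^{(m)},p_{k'}^{(m)}\big)\,(\ell_{k,i},\ell_{k',j}). \tag{6.1}$$

We keep a table of these scalar products, and compute the values $b_j^{(m)}$ by (4.5).

Each of the tensors $d_j^{(m)}$, $h_j$, $g_j$, $S_j$ has the form $\sum_{i<L}\sum_{k\le j}p_k^{(i)}\otimes s_k^{(i)}$. We store only its coefficients $s_k^{(i)}\in V$, which Steps 1–3 update linearly. If these are the coefficients of $S_{j-1}+h_j$, then

$$z_m=\|p_j^{(m)}\|^{-2}\sum_{k\le j}\big(p_k^{(m)},p_j^{(m)}\big)\,s_k^{(m)} .$$

All these computations are polynomial in $\dim E$, $L$ and $j$. This completes the proof of Theorem 2.

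Finally, consider the projection for $P=(\Delta_n)^K$, with the standard logarithmic barrier and $\nu=Kn$. In this case,

$$(\hat u,\hat w)=\nu+n^2\langle u-\bar x,w-\bar x\rangle=n^2\langle u,w\rangle .$$

Under the identification of $t\hat u$ with $tu$, we therefore need the usual Euclidean projection of a vector $(v_1,\dots,v_K)\in(R^n)^K$ onto the cone of nonnegative vectors with equal block sums.

For a fixed common sum $t\ge0$, block $i$ of the solution is the positive part of $v_i-\lambda_i(t)(1,\dots,1)$. The function $\lambda_i$ is continuous, decreasing and piecewise linear. It has at most $n$ pieces, which are found by sorting $v_i$. Half of the squared distance has derivative $-\sum_i\lambda_i(t)$ in $t$. Hence the optimal $t$ is either zero or the root of this monotone piecewise linear function, and it is found by scanning at most $Kn$ pieces. The same procedure serves for the cube $[0,1]^n$, which is affinely equivalent to $(\Delta_2)^n$.
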